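\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\LD}{\backslash}
\newcommand{\LDI}{\LD^{\! *}}
\newcommand{\Neg}{\mathord{\sim}}
\newcommand{\Up}{\mathit{Up}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Tower}{\textsc{Tower}}
\let\phi\varphi

\begin{document}
\title{Almost Arbitrary Information Updates that Compose:\\ Decidability and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sedl\'ar, Pun\v{c}och\'a\v{r} and Tedder introduced an epistemic logic based on First Degree Entailment in which updates are triggered by sets of situations. They asked which notions of update have a decidable logic when updates can be iterated. We answer the question for updates closed under composition, assuming, as they do, no link between updates and epistemic accessibility. The composition law is one half of the associativity of the update diamond. We axiomatize the resulting logic with common knowledge and iterated updates, and show that it has the finite model property and is \Tower-complete. It becomes undecidable if triggers are single situations, and also if the other half of associativity is added. This sharpens the undecidability theorem of Kurucz, N\'emeti, Sain and Simon. For Boolean algebras with a monotone binary operation, any three of its four laws (two inequalities of associativity and two distribution laws) already give an undecidable equational theory.
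\end{abstract}

\section{Introduction}
The logic of Sedl\'ar, Pun\v{c}och\'a\v{r} and Tedder \cite{SPT} has formulas $\phi\LD\psi$, saying that every update by information that supports $\phi$ results in $\psi$. The connective resembles Lambek's left division, except that an update is triggered by a set of situations. Its authors prove decidability for unconstrained updates and ask which notions of update remain decidable with an iteration operator. They point to two obstacles. Iterated public announcements are undecidable \cite{MillerMoss}, and so is an associative binary modality over classical logic \cite{KNSS}. The second obstacle seems to rule out one of the most basic properties of updates, namely that two updates in a row make an update.

We show that it does not. The logic of updates closed under composition is decidable, with common knowledge, De Morgan negation and iteration in the language. We axiomatize it and determine its complexity, and we also obtain decidability for updates given by a semigroup of actions (Section \ref{sec:comp}). The use of sets as triggers is essential, since the same axiom gives an undecidable logic on ordinary ternary frames. Sets as triggers do not make full associativity decidable, however (Section \ref{sec:undec}). Thus associativity is undecidable even for an operation that distributes over joins on one side only.

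\textit{Related work.} Kurucz et al.\ \cite{KNSS} proved that the least associative normal modal logic is undecidable. Knudstorp \cite{Knudstorp} extended this to all associative normal logics valid on $(\mathscr P(\mathbb N),\cup)$, and Galatos et al.\ \cite{GJKR} weakened the negation. These results concern an associative operation that distributes over joins in both arguments. Gyuris \cite{Gyuris} showed that associativity without distribution need not give undecidability. One-sided distribution is familiar from lazy Kleene algebra \cite{Moller}, but we know of no earlier solution of the decision problems treated here. Decidability has been obtained by restricting valuations \cite{Boudou} and, for iterated division, by dropping associativity altogether \cite{Sedlar}.

Several of our tools are borrowed. The filtration conditions in Theorem \ref{thm:comp} resemble the treatment of regular grammar logics \cite{Demri}. Theorem \ref{thm:tower} uses Stockmeyer's yardstick method \cite{Stockmeyer}, and Theorem \ref{thm:act} uses Higman's lemma in the manner of \cite{BlokVanAlten}. Building a grid from commuting relations, as in Theorem \ref{thm:assoc}, is standard for products of modal logics \cite{GKWZ}. Theorem \ref{thm:gram} adapts the reduction of context-free intersection to grammar logics \cite{BGM}.

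\section{Updates closed under composition}\label{sec:comp}
We fix the semantics (\ref{sec:def}), explain the composition law (\ref{sec:informal}) and state the positive results (\ref{sec:results}). All proofs are in the appendix.

\subsection{Language and composition frames}\label{sec:def}
Let $Ag$ be a finite set of agents. The language $\mathcal L$ is built from propositional variables by $\Neg,\land,\lor,\supset$, the operators $K_G,K^*_G$ for non-empty $G\subseteq Ag$, and the binary connectives $\LD,\LDI$. We write $K_a$ for $K_{\{a\}}$ and put $\top:=p\supset p$, $\bot:=\Neg\top$, $\neg\phi:=\phi\supset\bot$ and
\[
\phi\circ\psi:=\neg(\phi\LD\neg\psi),\qquad \boxdot\phi:=\phi\land\top\LD\phi .
\]
The connectives $\LD,\LDI,\circ$ bind more strongly than $\land,\lor,\supset$. The fragment $\mathcal L_0$ has only $\land,\lor,\supset,\LD$ and $\bot$, taken as a constant.

A \emph{frame} is a group update frame $\langle S,\{R_a\}_{a\in Ag},R,\star\rangle$ of \cite{SPT}. That is, each $R_a$ is a reflexive relation on $S$, $\star$ is an involution of $S$, and $R\subseteq S\times\mathscr P(S)\times S$. For $X,Z\subseteq S$ let
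\[
U_X:=\{(x,z)\mid RxYz\text{ for some }Y\subseteq X\},\qquad
X\circ Z:=\{x\mid xU_Xz\text{ for some }z\in Z\}.
\]
Any family of relations $U_X$ that is monotone in $X$ arises in this way, by letting $RxYz$ iff $xU_Yz$. We will often specify frames by such families.

A model adds a valuation $v$, and $v(\phi)$ is the set of situations satisfying $\phi$. The connectives $\land,\lor,\supset$ are classical, and $x\vDash\Neg\phi$ iff $x^\star\nvDash\phi$. The operators $K_G$ and $\phi\LD$ are the boxes of $\bigcup_{a\in G}R_a$ and $U_{v(\phi)}$, respectively. The operators $K^*_G$ and $\phi\LDI$ are the boxes of their transitive closures.\footnote{So every step of an iteration is triggered by information supporting $\phi$, as in the informal reading in \cite{SPT}. The formal clause given there constrains only the last step. On composition frames it expresses $\boxdot(\phi\LD\psi)$, so our results cover it too.} Hence $\neg$ is Boolean negation and $v(\phi\circ\psi)=v(\phi)\circ v(\psi)$.

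We write $r;r'$ for $r$ followed by $r'$. A \emph{composition frame} satisfies
\[
U_X;U_Y\subseteq U_{X\circ Y}\qquad\text{for all }X,Y\subseteq S,
\]
or equivalently $X\circ(Y\circ Z)\subseteq(X\circ Y)\circ Z$ for all $X,Y,Z$. The frame is \emph{associative} if equality holds. Composition frames validate the first of the following schemata, and associative frames validate both.
\begin{itemize}
\item[(C)] $(\phi\circ\psi)\LD\chi\supset\phi\LD(\psi\LD\chi)$
\item[(D)] $\phi\LD(\psi\LD\chi)\supset(\phi\circ\psi)\LD\chi$
\end{itemize}

\subsection{Informal interpretation}\label{sec:informal}
Suppose that an update supporting $\phi$ is followed by one supporting $\psi$. The composition condition says that the two steps count as one update, whose information is that an update supporting $\phi$ can lead to $\psi$. This is modelled on the law $[\phi][\psi]\chi\leftrightarrow[\langle\phi\rangle\psi]\chi$ of Public Announcement Logic \cite{DEL}.

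When the announced set may be any set of $\phi$-worlds, only (C) survives. Take two worlds that differ on $p$ and that the agent cannot distinguish, and let $\psi$ say that she knows whether $p$. Both worlds satisfy $\top\circ\psi$, so announcing both is an update supporting $\top\circ\psi$. It leaves $\psi$ false. Yet $\top\LD(\psi\LD\psi)$ holds, so (D) fails.

More generally, let $\mathcal A$ be a set of binary relations on $S$ (``actions'') that is closed under composition. Performing an action reveals that it could be performed. So we let $RxYz$ iff $x\,r\,z$ and $Y=\dom r$ for some $r\in\mathcal A$, and call the result an \emph{action frame}. Public announcements, acting on the pointed submodels of a model, are an example. If $\dom r\subseteq X$ and $\dom r'\subseteq Y$, then $\dom(r;r')\subseteq X\circ Y$. Hence action frames are composition frames. They also validate
\begin{itemize}
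\item[(T)] $\phi\circ\top\supset\phi$
\item[(E)] $(\phi\circ\top)\LD\psi\supset\phi\LD\psi$
\end{itemize}
On action frames $\LDI$ coincides with $\LD$. On composition frames in general it does not.

\subsection{Completeness and decidability}\label{sec:results}
The system $\Up$ has the following schemata and rules, where $(\Box,\Box^*)$ is any pair of the form $(K_G,K_G^*)$ or $(\phi\LD,\phi\LDI)$.
\begin{itemize}
\item[(B1)] Classical tautologies in $\land,\lor,\supset,\bot$, and Modus Ponens.
\item[(B2)] $\Box(\psi\supset\chi)\supset(\Box\psi\supset\Box\chi)$. From $\psi$ infer $\Box\psi$.
\item[(B3)] From $\phi\supset\phi'$ infer $\phi'\LD\psi\supset\phi\LD\psi$.
\item[(B4)] $\psi\leftrightarrow\Neg\Neg\psi$. From $\psi\supset\chi$ infer $\Neg\chi\supset\Neg\psi$.
\item[(B5)] $K_a\psi\supset\psi$ and $K_G\psi\leftrightarrow\bigwedge_{a\in G}K_a\psi$.
\item[(B6)] $\Box^*\psi\supset\Box(\psi\land\Box^*\psi)$. From $\chi\supset\Box(\psi\land\chi)$ infer $\chi\supset\Box^*\psi$.
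\end{itemize}
The system $\Up_0$ consists of (B1)--(B3) in the language $\mathcal L_0$.

\begin{theorem}\label{thm:comp}
$\Up+\mathrm{(C)}$ is sound and weakly complete for composition frames, has the finite model property, and is decidable. The same holds for $\Up_0+\mathrm{(C)}$ in $\mathcal L_0$.
\end{theorem}

The difficulty is that a finite countermodel must satisfy the composition condition for all of its subsets, and the operation $\circ$ in that condition depends on the relations being constructed. We break the circle by adding one layer to the model for each nesting of triggers. The resulting size is non-elementary, and so is the decision problem. Recall that \Tower\ is the class of problems solvable in time bounded by a tower of exponentials of elementary height. Completeness for it refers to elementary reductions \cite{Schmitz}.

\begin{theorem}\label{thm:tower}
Validity on composition frames is \Tower-complete, both for $\mathcal L$ and for $\mathcal L_0$.
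\end{theorem}

\begin{theorem}\label{thm:act}
$\Up+\mathrm{(C)}+\mathrm{(T)}+\mathrm{(E)}$ is sound and weakly complete for action frames, has the finite model property, and is decidable.
\end{theorem}

\section{Associativity and single triggers}\label{sec:undec}
The results of this section need neither iteration nor epistemic operators. The first shows that (D) cannot be added to Theorem \ref{thm:comp}.

\begin{theorem}\label{thm:assoc}
Every set of formulas that contains the theorems of $\Up_0+\mathrm{(C)}+\mathrm{(D)}$ and is valid on all associative frames is undecidable.
\end{theorem}

With distribution in the first argument, a formula can constrain the triggers of all reachable updates. That device is not available here. Instead, we use an infinite family of derivable laws to replace a path of updates by a parallel path with different labels. This is enough to produce a grid.

Next, call a frame \emph{pointwise} if $RxYz$ holds only for singletons $Y$. These are the usual ternary frames, and they validate
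\begin{itemize}
\item[(L)] $(\phi\LD\chi\land\psi\LD\chi)\supset(\phi\lor\psi)\LD\chi$
\end{itemize}
There is also a second way to compose updates, taken from the Lambek Calculus. Let $X\cdot Y:=\{z\mid xU_Yz\text{ for some }x\in X\}$. A \emph{fusion frame} satisfies $U_X;U_Y\subseteq U_{X\cdot Y}$ for all $X,Y$, and so validates
\begin{itemize}
\item[(P)] $\chi\LD\xi\supset(\psi\LD\chi)\LD(\psi\LD\xi)$
\end{itemize}

\begin{theorem}\label{thm:gram}
A set of formulas is undecidable if it
\begin{itemize}
\item[(a)] contains the theorems of $\Up_0+\mathrm{(C)}+\mathrm{(L)}$ and is valid on all pointwise associative frames, or
\item[(b)] contains the theorems of $\Up_0+\mathrm{(P)}$ and is valid on all fusion frames.
\end{itemize}
In particular, the theories of pointwise composition frames and of fusion frames are undecidable.
\end{theorem}

To state the algebraic consequence, consider Boolean algebras with a binary operation $\circ$ that is monotone in both arguments, and the following four laws:
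\begin{itemize}
\item[(c)] $x\circ(y\circ z)\le(x\circ y)\circ z$;
\item[(d)] $(x\circ y)\circ z\le x\circ(y\circ z)$;
\item[(l)] $\circ$ preserves finite joins, including the empty one, in its first argument;
\item[(r)] $\circ$ preserves finite joins, including the empty one, in its second argument.
\end{itemize}
The variety defined by all four has an undecidable equational theory \cite{KNSS}.

\begin{corollary}\label{cor}
The variety defined by any three of these laws has an undecidable equational theory. The equational theories of the varieties defined by \textup{(c), (r)} and by \textup{(d), (l)} are decidable and \Tower-complete.
\end{corollary}

\section{Conclusion}
Composition is compatible with a decidable logic of iterated updates when updates are triggered by sets of situations and a composite is triggered by its precondition. Decidability is lost if we use single situations, compose by fusion, or require full associativity.

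Our positive results, like those of \cite{SPT}, concern frames with no conditions connecting $R$ to the relations $R_a$. They therefore do not conflict with \cite{MillerMoss}, and the effect of conditions such as perfect recall remains to be studied. We have not determined the complexity of the logic of action frames. We also leave open the decision problem for the pairs of laws (c), (d) and (d), (r), the latter being the mirror image of (c), (l).

\appendix
\section{Proofs}
Soundness of the systems is routine. Fix one of them, and let $\Gamma,\Delta$ range over its maximal consistent sets. Write $\Gamma\to_\phi\Delta$ if $\{\psi\mid\phi\LD\psi\in\Gamma\}\subseteq\Delta$. Define $\to_a$ from $K_a$ likewise, and let $\to_G$ be the union of the $\to_a$ for $a\in G$. The following facts are standard for normal modalities \cite[Ch.~4]{BdRV}.
\begin{itemize}
\item[(F1)] $\phi\LD\psi\in\Gamma$ iff $\psi$ belongs to all $\to_\phi$-successors of $\Gamma$, and similarly for $K_G$ and $\to_G$.
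\item[(F2)] If $\vdash\phi\supset\psi$, then ${\to_\phi}\subseteq{\to_\psi}$. Hence $\circ$ is provably monotone in both arguments.
\item[(F3)] (C) gives ${\to_\phi};{\to_\psi}\subseteq{\to_{\phi\circ\psi}}$, and (D) gives the reverse inclusion. (L) gives ${\to_{\phi\lor\psi}}={\to_\phi}\cup{\to_\psi}$. (P) gives ${\to_{\psi\LD\chi}};{\to_\psi}\subseteq{\to_\chi}$.
\end{itemize}
With (C) or (P), the relation $\to_\top$ is transitive and contains every $\to_\phi$. So $\boxdot\psi\in\Gamma$ puts $\boxdot\psi$ in every set reachable from $\Gamma$ by updates. The same holds semantically in composition frames.

By (B4), $\Neg$ is an order-reversing involution of the Lindenbaum algebra. Hence $\Gamma^\star:=\{\phi\mid\Neg\phi\notin\Gamma\}$ is maximal consistent and $\Gamma^{\star\star}=\Gamma$. For a finite set $\Phi$ of formulas, identify $\Gamma$ with $\Delta$ if they agree on $\Phi$ and $\Gamma^\star,\Delta^\star$ also agree on $\Phi$. Let $T(\Phi)$ be the set of classes $[\Gamma]$; there are at most $4^{|\Phi|}$ of them. We write $\phi\in x$ if all members of the class $x$ contain $\phi$. For every $Z\subseteq T(\Phi)$ there is a formula $\delta(Z)$ such that $\delta(Z)\in\Gamma$ iff $[\Gamma]\in Z$.

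The \emph{static structure} on $T(\Phi)$ is given by $[\Gamma]^\star=[\Gamma^\star]$, by $R_a=\{([\Gamma],[\Delta])\mid\Gamma\to_a\Delta\}$, which is reflexive by (B5), and by $v(p)=\{x\mid p\in x\}$. A \emph{$\Box$-edge} is a pair $([\Gamma],[\Delta])$ such that $\Delta$ is a successor of $\Gamma$ in the canonical relation of $\Box$.

\begin{lemma}\label{lem:star}
If $\psi,\Box^*\psi\in\Phi$ and $\Box^*\psi\notin x$, then a non-empty path of $\Box$-edges leads from $x$ to some $z$ with $\psi\notin z$.
\end{lemma}
\begin{proof}
Suppose not, and let $Z$ consist of $x$ and all classes reachable from it. By (F1), $\vdash\delta(Z)\supset\Box(\psi\land\delta(Z))$. By (B6), $\vdash\delta(Z)\supset\Box^*\psi$, a contradiction.
\end{proof}

In both completeness proofs we show that $x\vDash\chi$ iff $\chi\in x$, by induction on $\chi$ in a subformula-closed subset of $\Phi$. The steps for variables, Boolean connectives, $\Neg$, $K_G$ and $K_G^*$ follow from the static structure, (F1), (B6) and Lemma \ref{lem:star}. For $\chi=\phi\LD\psi$ and $\chi=\phi\LDI\psi$ it suffices to prove the following, for $\xi\in\{\psi,\chi\}$.
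\begin{itemize}
\item[(U1)] If $xU_{v(\phi)}z$ and $\phi\LD\xi\in x$, then $\xi\in z$.
\item[(U2)] If $\Gamma\to_\phi\Delta$, then $[\Gamma]U_{v(\phi)}[\Delta]$.
\end{itemize}
Indeed, if $\chi\in x$, then $x\vDash\chi$ by (U1), applied repeatedly with (B6) in the case of $\LDI$. If $\chi\notin x$, then $x\nvDash\chi$ by (U2) together with (F1) or Lemma \ref{lem:star}.

\medskip
\noindent\textbf{Theorem \ref{thm:comp}.} \textit{$\Up+\mathrm{(C)}$ is complete for finite composition frames and decidable, and so is $\Up_0+\mathrm{(C)}$.}
\begin{proof}
Variables have rank $0$. The rank of $\phi\LD\psi$ and of $\phi\LDI\psi$ is $\max(\mathrm{rk}\,\phi+1,\mathrm{rk}\,\psi)$, and the other connectives take the maximum rank of their arguments. Let $\phi_0$ be unprovable and of rank $n$, and let $\Sigma_k$ be the set of its subformulas of rank at most $k$.

We define sets $\Phi_k$ and layers $T_k:=T(\Phi_k)$, whose elements are written $[\Gamma]_k$. Let $S_k$ be the disjoint union of $T_0,\dots,T_k$. For $X\subseteq S_k$ let $\delta_k(X):=\delta(X\cap T_k)$. Put
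\[
\Phi_0:=\Sigma_0,\qquad
\Phi_{k+1}:=\Phi_k\cup\Sigma_{k+1}\cup\{\delta_k(X)\LD\psi\mid X\subseteq S_k,\ \psi\in\Sigma_{k+1}\}.
\]
Let $\pi_k:S_n\to S_k$ be the identity on $S_k$ and send $[\Gamma]_j$ to $[\Gamma]_k$ for $j>k$.

Next we define relations $U^k_X$ on $S_k$, for $X\subseteq S_k$, and write $\circ_k$ for the associated operation. Let $U^0_X:=S_0\times S_0$. For $X\subseteq S_{k+1}$ put $A:=\pi_kX$. Let $xU^{k+1}_Xz$ iff $\pi_kx\,U^k_A\,\pi_kz$ and either $x\in S_k$, or $x,z\in T_{k+1}$ and, for all $\psi\in\Sigma_{k+1}$ and $B\subseteq S_k$,
\begin{itemize}
\item[(i)] $\delta_k(A)\LD\psi\in x$ implies $\psi\in z$;
\item[(ii)] $\delta_k(A\circ_kB)\LD\psi\in x$ implies $\delta_k(B)\LD\psi\in z$.
\end{itemize}
By induction and (B3), $U^k_X$ is monotone in $X$.

\begin{lemma}\label{lem:frame}
$U^k_X;U^k_Y\subseteq U^k_{X\circ_kY}$ for all $X,Y\subseteq S_k$.
\end{lemma}
\noindent\textit{Proof of Lemma \ref{lem:frame}.} The case $k=0$ is trivial. Let $X,Y\subseteq S_{k+1}$, $A=\pi_kX$ and $B=\pi_kY$. First,
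\[
\pi_k(X\circ_{k+1}Y)=A\circ_kB .
\]
The inclusion from left to right is immediate. Conversely, if $x\in A\circ_kB$, then $x\,U^k_A\,\pi_ky$ for some $y\in Y$. As $x\in S_k$, we have $xU^{k+1}_Xy$, and $\pi_kx=x$. (This is why the lower layers are kept.)

Now let $xU^{k+1}_Xy$ and $yU^{k+1}_Yz$. By the induction hypothesis, $\pi_kx\,U^k_{A\circ_kB}\,\pi_kz$, which suffices if $x\in S_k$. Otherwise $x,y,z\in T_{k+1}$, and we must check (i) and (ii) for $A\circ_kB$.

If $\delta_k(A\circ_kB)\LD\psi\in x$, then $\delta_k(B)\LD\psi\in y$ by (ii), and so $\psi\in z$ by (i). Next suppose that $\delta_k((A\circ_kB)\circ_kC)\LD\psi\in x$. The induction hypothesis gives $A\circ_k(B\circ_kC)\subseteq(A\circ_kB)\circ_kC$. So $\delta_k(A\circ_k(B\circ_kC))\LD\psi\in x$ by (B3). Two applications of (ii) give $\delta_k(B\circ_kC)\LD\psi\in y$ and $\delta_k(C)\LD\psi\in z$. This proves the lemma.

\begin{lemma}\label{lem:edge}
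For $X,Y\subseteq S_k$: \textup{(a)} if $\Gamma\to_{\delta_k(X)}\Delta$, then $[\Gamma]_kU^k_X[\Delta]_k$; \textup{(b)} $\vdash\delta_k(X)\circ\delta_k(Y)\supset\delta_k(X\circ_kY)$.
\end{lemma}
\noindent\textit{Proof of Lemma \ref{lem:edge}.} For each $k$, (b) follows from (a) by (F1). For $k=0$, (a) is trivial. Let $\Gamma\to_{\delta_{k+1}(X)}\Delta$ and $A=\pi_kX$. Since $\vdash\delta_{k+1}(X)\supset\delta_k(A)$, we have $\Gamma\to_{\delta_k(A)}\Delta$. This gives (i) and, by the induction hypothesis, $[\Gamma]_kU^k_A[\Delta]_k$. For (ii), let $\delta_k(A\circ_kB)\LD\psi\in\Gamma$. By (b) for $k$ and (B3), $(\delta_k(A)\circ\delta_k(B))\LD\psi\in\Gamma$. By (C), $\delta_k(B)\LD\psi\in\Delta$. This proves the lemma.

\medskip
Our model is $S_n$ with the relations $U^n_X$ and the static structure on each layer. By Lemma \ref{lem:frame} it is based on a composition frame. We show by induction on $\chi$ that, for all $k$ with $\chi\in\Sigma_k$ and all $x\in T_k$, we have $x\vDash\chi$ iff $\chi\in x$.

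Let $\chi\in\Sigma_k$ be $\phi\LD\psi$ or $\phi\LDI\psi$, so that $k\ge1$ and $\phi\in\Sigma_{k-1}$. Put $X:=v(\phi)$. For $j\ge k-1$, the set $\pi_jX\cap T_j$ consists of the projections of the members of $X$ in layers $j,\dots,n$. By the induction hypothesis these are exactly the classes in $T_j$ that contain $\phi$. Hence
\[
\vdash\phi\leftrightarrow\delta_j(\pi_jX)\qquad(k-1\le j\le n).
\]
If $x\in T_k$ and $xU^n_Xz$, then $x\,U^k_{\pi_kX}\,\pi_kz$. So $z$ lies in a layer $l\ge k$, and (U1) follows from (i) with $A=\pi_{k-1}X$. As $\chi\in\Sigma_l$, the argument can be repeated at $z$. If $\Gamma\to_\phi\Delta$, then $[\Gamma]_kU^k_{\pi_kX}[\Delta]_k$ by Lemma \ref{lem:edge}. On $S_k$ the relations $U^k_{\pi_kX}$ and $U^n_X$ coincide, so (U2) holds. Thus $\phi_0$ fails at some point of $T_n$.

We have $|T_k|\le4^{|\Phi_k|}$ and $|\Phi_{k+1}|\le|\Phi_k|+|\Sigma_n|(1+2^{|S_k|})$. So $|S_n|$ is bounded by a tower of exponentials of height linear in the length of $\phi_0$. Searching all frames up to that size decides validity in \Tower. For $\Up_0+\mathrm{(C)}$, delete all references to $\Neg$, $K_G$, $K^*_G$ and $\LDI$, and give the model a trivial star and trivial epistemic relations.
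\end{proof}

Below we use the abbreviation $\phi\rhd_\alpha\psi:=(\phi\supset\alpha\LD\psi)\land(\neg\phi\supset\alpha\LD\neg\psi)$. It says that after an $\alpha$-update, $\psi$ has the value that $\phi$ has now. Frames used for $\mathcal L_0$ have a trivial star and trivial epistemic relations. A \emph{tile system} is a finite set of tiles, which we also use as variables, with horizontal and vertical matching relations $H$ and $V$. The formula $\mathit{one}$ says that exactly one tile is true. We write $H(u)$ and $V(u)$ for the disjunctions of the tiles that may follow $u$ in the two directions.

\medskip
\noindent\textbf{Theorem \ref{thm:tower}.} \textit{Validity on composition frames is \Tower-complete.}
\begin{proof}
It remains to prove hardness for $\mathcal L_0$. Fix a variable $c$, and let $c^1:=c$ and $c^{j+1}:=c\circ c^j$. A \emph{$c$-path} is a path in $U_{v(c)}$. In a model on a composition frame, the ends of a $c$-path of length $j\ge1$ are related by $U_{v(c^j)}$.

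The \emph{line frame} has the points $(l,i)$ with $1\le l\le\omega$ and $0\le i<l$. For $j\ge1$ let $Y_j:=\{(l,i)\mid l<\omega,\ l-i=j\}$. The relation $R$ consists of the triples $((l,i),Y_j,(l,i+j))$. If $Y_j\subseteq X$ and $Y_{j'}\subseteq X'$, then $Y_{j+j'}\subseteq X\circ X'$, so this is a composition frame. Put $v(c):=Y_1$; then $v(c^j)=Y_j$.

An \emph{$N$-ruler} is a formula $\alpha$, with a valuation of its other variables on the line frame, such that
\begin{itemize}
\item $c^N\supset\alpha$ is valid on composition frames;
\item on the line frame, $Y_j\subseteq v(\alpha)$ only if $j=N$.
\end{itemize}
Thus every $c$-path of length $N$ is an $\alpha$-update, and on the line frame the $\alpha$-updates are exactly the steps of length $N$. The formula $c$ is a $1$-ruler.

Given an $N$-ruler $\alpha$, take fresh variables $y,f,m,b,e,o$, write $\oplus$ for exclusive disjunction, and define
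\begin{align*}
\mathit{blocks}:={}&m\land\alpha\LD y\land\boxdot\big[(c\circ(y\lor f)\supset f)\land\alpha\LD\neg f\land(f\supset c\LD(f\supset\neg m))\land(m\rhd_\alpha m)\big],\\
\mathit{count}:={}&\neg e\land\neg o\land\boxdot\big[(f\supset\neg b)\land(((m\lor e)\land b)\rhd_c e)\\
&\qquad\qquad\quad\land((b\oplus(m\lor e))\rhd_\alpha b)\land((o\lor(m\land e))\rhd_c o)\big].
\end{align*}
Let $x_0,x_1,\dots$ be a $c$-path of length at least $N$ in a model on a composition frame. Suppose that $\mathit{blocks}$ holds at $x_0$. Then $y$ holds at $x_N$. Hence $f$ holds at $x_i$ iff $i<N$, and so $m$ holds at $x_i$ iff $N$ divides $i$.

If $\mathit{count}$ also holds at $x_0$, then the values of $b,e,o$ at $x_i$ are determined by $i$. The bits $b$ at positions $jN,\dots,jN+N-1$ spell $j\bmod 2^N$, least significant bit first. The variable $e$ is the carry from the previous position, and $o$ records an earlier overflow. In particular, $m\land e\land\neg o$ holds at $x_i$ iff $i=N2^N$.

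On the line frame, give $f,m,b,e,o$ these values at each $(l,i)$, and make $y$ true iff $i=N$. Then $\mathit{blocks}\land\mathit{count}$ holds at every $(l,0)$. Put
\[
\alpha':=(\mathit{blocks}\land\mathit{count})\supset\top\circ(c\land m\land e\land\neg o),\qquad N':=N2^N+1 .
\]
A point satisfying $c^{N'}$ starts a $c$-path of length $N2^N$ that ends in a point satisfying $c$. So $c^{N'}\supset\alpha'$ is valid. For finite $j\ne N'$, the point $(j,0)\in Y_j$ refutes $\alpha'$. Hence $\alpha'$ is an $N'$-ruler. Iterating gives $N_k$-rulers $\alpha_k$ of size exponential in $k$, where $N_0=1$ and $N_{k+1}>2^{N_k}$.

Consider the following problem. Given a tile system, tiles $u_0,u_1$ and $k$ in unary, decide whether the strip of width $N_k$ and height $\omega$ has a tiling with first row $u_0u_1\dots u_1$. By the usual encoding of configurations as rows \cite{vEB}, this expresses that a given machine runs forever in space $N_k$. So the problem is \Tower-hard. Form $\mathit{blocks}$ from $\alpha_k$ and take
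\[
\mathit{blocks}\land u_0\land\boxdot\Big[c\circ\top\land\mathit{one}\land((f\land\neg m)\supset u_1)\land\bigwedge_u\big(u\supset(c\LD(m\lor H(u))\land\alpha_k\LD V(u))\big)\Big].
\]
In any model of this formula on a composition frame, an infinite $c$-path lists the rows of a tiling. Conversely, a tiling written along the points $(\omega,i)$ of the line frame makes the formula true at $(\omega,0)$.
\end{proof}

\medskip
\noindent\textbf{Theorem \ref{thm:act}.} \textit{$\Up+\mathrm{(C)}+\mathrm{(T)}+\mathrm{(E)}$ is complete for finite action frames and decidable.}
\begin{proof}
Let $\Sigma$ be the set of subformulas of an unprovable formula. For a word $w=\phi_1\dots\phi_m$ over $\Sigma$, put
\[
[w]\psi:=\phi_1\LD(\cdots(\phi_m\LD\psi)),\qquad\langle w\rangle:=\phi_1\circ(\cdots(\phi_m\circ\top)).
\]
By (E) and (C), $\vdash\langle w\rangle\LD\psi\supset[w]\psi$ for non-empty $w$. By (C) and (T), ${\to_\phi};{\to_\top}\subseteq{\to_\phi}$.

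For non-empty words, let $u\preceq w$ if $u$ results from $w$ by deleting letters other than the first. By Higman's lemma \cite{Higman}, this is a well-quasi-order. So for $\phi\in\Sigma$ the set $L_\phi$ of non-empty words $w$ with $\vdash\langle w\rangle\supset\phi$ has a finite set $B_\phi$ of minimal elements. Let $\Phi$ consist of $\Sigma$ and all formulas $[u]\psi$ and $\top\LD[u]\psi$, where $\psi\in\Sigma$ and $u$ is a possibly empty suffix of a word in some $B_\phi$.

Take $T(\Phi)$ with its static structure. For $\phi\in\Sigma$ let $r_\phi:=\{([\Gamma],[\Delta])\mid\Gamma\to_\phi\Delta\}$. Let $\mathcal A$ consist of the composites $r_w$ for non-empty words $w$.

Assume the truth lemma for $\phi$. By (T), $\dom r_\phi\subseteq v(\phi)$, which gives (U2). For (U1), let $x\,r_w\,z$, $\dom r_w\subseteq v(\phi)$ and $\phi\LD\xi\in x$. If $\langle w\rangle\in\Gamma$, then $[\Gamma]\in\dom r_w$, and so $\phi\in\Gamma$. Hence $w\in L_\phi$. Choose $u\in B_\phi$ with $u\preceq w$. By (B3), $\langle u\rangle\LD\xi\in x$, and so $[u]\xi\in x$.

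Now follow the $r_w$-path from $x$ to $z$. A step matched with a letter $\eta$ of $u$ leads from a class containing $[\eta u']\xi$ to one containing both $[u']\xi$ and $\top\LD[u']\xi$, because ${\to_\eta};{\to_\top}\subseteq{\to_\eta}$. An unmatched step preserves this pair of formulas. The first step is matched, so $\xi\in z$.

This proves completeness for finite action frames. Both the theorems and the finite countermodels can be enumerated, so the logic is decidable.
\end{proof}

The countermodels for undecidability come from the following construction.

\begin{lemma}\label{lem:module}
Let $N$ be a semigroup and $W$ a set disjoint from $N$. Let $\rho$ be a monotone map from subsets of $N$ to relations on $W$ such that $\rho(XY)=\rho(X);\rho(Y)$. Then
\[
U_X:=\{(yz,z)\mid y\in X\cap N,\ z\in N\}\cup\rho(X\cap N)
\]
defines an associative frame on $N\cup W$.
\end{lemma}
\begin{proof}
No update passes between $N$ and $W$, and $(X\circ Y)\cap N=(X\cap N)(Y\cap N)$. So $U_X;U_Y=U_{X\circ Y}$ holds on $N$ by associativity, and on $W$ by the assumption on $\rho$.
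\end{proof}

\noindent\textbf{Theorem \ref{thm:assoc}.} \textit{Every set between $\Up_0+\mathrm{(C)}+\mathrm{(D)}$ and the theory of associative frames is undecidable.}
\begin{proof}
It is undecidable whether a tile system tiles $\mathbb Z^2$ \cite{Berger}. We construct a formula $\tau$ such that there is a tiling if $\tau$ is consistent, and $\tau$ is satisfiable on an associative frame if there is a tiling. Then $\neg\tau$ belongs to the given set iff there is no tiling.

Take variables $a,q,l,r$ and define
\begin{gather*}
s:=a\lor a\circ a,\qquad t:=q\land\boxdot(q\supset a\circ q),\qquad d:=\gamma\supset r,\\
\text{where}\quad\gamma:=\boxdot\big[(s\circ q\supset q)\land(t\circ q\supset l)\land((l\land\neg r)\supset a\LD r)\big].
\end{gather*}
Let $\theta_n:=t\circ(s\circ(\cdots(s\circ t)))$, with $n\ge0$ occurrences of $s$.

\begin{lemma}\label{lem:law}
$\vdash\theta_n\supset s\circ(\theta_n\land d)$.
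\end{lemma}
\noindent\textit{Proof of Lemma \ref{lem:law}.} Since $\boxdot$-formulas persist along updates, $\vdash t\supset a\circ t$. By monotonicity and (D), $\vdash\theta_n\supset a\circ\theta_n$. Moreover $\vdash(\gamma\land\theta_n)\supset l$. Indeed, on a path witnessing $\theta_n$ the last point contains $q$, the first clause of $\gamma$ carries $q$ back along the $s$-steps, and the second clause then gives $l$.

Let $\theta_n\in\Gamma$. Choose $\Gamma\to_a\Delta_1\to_a\Delta_2$ with $\theta_n\in\Delta_1,\Delta_2$. Both are $\to_s$-successors of $\Gamma$, by (F2) and (F3). If $d\notin\Delta_1$, then $\Delta_1$ contains $\gamma$ and $\neg r$, hence $l$, hence $a\LD r$. In that case $r\in\Delta_2$, and so $d\in\Delta_2$. This proves the lemma.

\medskip
By (F3), ${\to_{\theta_n}}={\to_t};(\to_s)^n;{\to_t}$. So Lemma \ref{lem:law}, (F2) and (F3) yield
\begin{equation}\label{eq:parallel}
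{\to_t};(\to_s)^n;{\to_t}\ \subseteq\ {\to_s};\Big({\to_d}\cap\big({\to_t};(\to_s)^n;{\to_t}\big)\Big).
\end{equation}
Take further variables $h$ and $o$. Let $\tau:=o\land\boxdot\tau'$, where $\tau'$ is the conjunction of the following formulas, for all tiles $u$ and $\eta\in\{h,\neg h\}$:
\begin{itemize}
\item[($\tau$1)] $\mathit{one}\land(u\rhd_s u)\land(h\rhd_s h)$
\item[($\tau$2)] $(u\land\eta)\supset t\LD\big((\eta\land H(u))\lor(\neg\eta\land V(u))\big)$
\item[($\tau$3)] $o\supset t\circ(o\land\eta)$
\item[($\tau$4)] $(\eta\land d\circ\neg\eta)\supset t\LD\neg\eta$
\end{itemize}

\textit{From consistency to a tiling.} Let $\tau\in\Gamma_0$, and consider the maximal consistent sets reachable from $\Gamma_0$ by updates. A \emph{move} is a pair in $(\to_s)^*;{\to_t}$. It is \emph{horizontal} if its ends agree on $h$, and \emph{vertical} otherwise. By ($\tau$1) and ($\tau$2), the tiles at the ends of a move match in the corresponding direction.

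Suppose that a horizontal move from $\Gamma$ is followed by a vertical move ending in $\Delta$. By (\ref{eq:parallel}) there are $\Theta$ and $\Theta'$ such that
\[
\Gamma\,(\to_s)^*\,\Theta,\qquad\Theta\to_d\Delta,\qquad\Theta\to_t\Theta',
\]
and $(\Theta',\Delta)$ is a move. The set $\Theta$ agrees with $\Gamma$ on $h$, and $\Delta$ does not. By ($\tau$4), $\Theta'$ disagrees with $\Theta$ on $h$. Hence $(\Gamma,\Theta')$ is a vertical move and $(\Theta',\Delta)$ is a horizontal one.

By ($\tau$3), for every $n$ there is a path of $n$ horizontal moves followed by $n$ vertical moves. Take it as the bottom and right sides of a square. The previous paragraph supplies the top left corner of any unit cell whose bottom and right sides are given. So we can fill the square row by row, from right to left. Thus arbitrarily large squares can be tiled, and by compactness so can $\mathbb Z^2$.

\medskip
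\textit{From a tiling to a model.} Let $N:=\mathbb Z_2\times\{0,1\}^*$, with
\[
(i,\varepsilon)(j,w):=(i+j,w),\qquad(i,w')(j,w):=(i,w'w)\quad(w'\ne\varepsilon).
\]
This is a semigroup. In any product the words are concatenated, and the bits are added up to and including the first factor with a non-empty word. The \emph{length} of an element is the length of its word. Let $G$ be the set of elements of length $2$ whose bit equals their last letter, and let $G'$ be the set of the other elements of length $2$. Flipping the bit exchanges $G$ and $G'$.

Let $W:=\mathbb Z^2\times\{0,1\}$, and define the following relations on $W$.
\begin{itemize}
\item $P_0$ relates $(x,b)$ to $(x,b')$ whenever $b\le b'$.
\item For $n\ge1$, $P_n$ relates $(x,b)$ to $(x+(i,j),b')$ whenever $i+j=n$, $i\ge0$ and $j\ge b$.
\item $Q$ is $P_2$ without the pairs $((x,0),(x+(1,1),b'))$.
\end{itemize}
Under each of them every point has a successor and a predecessor. We claim that
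\begin{equation}\label{eq:table}
\begin{gathered}
P_m;P_n=P_{m+n},\qquad Q;P_0=Q,\qquad P_n;Q=P_{n+2}\qquad(m,n\ge0),\\
Q;P_n=P_{n+2}\quad(n\ge1),\qquad Q;Q=P_4 .
\end{gathered}
\end{equation}
The inclusions from left to right are immediate, and so are the first equation for $mn=0$ and the second equation. For $m,n\ge1$, split a step of $P_{m+n}$ by taking its vertical part first and using the intermediate bit $0$. We have $P_0;Q=P_2$, because $Q$ and $P_2$ agree at points with bit $1$. Hence $P_n;Q=P_n;P_0;Q=P_{n+2}$. For $Q;P_n$ with $n\ge1$, only starting points with bit $0$ need attention. There a displacement $(i,j)$ with $i+j\ge3$ can begin with $(2,0)$ or $(0,2)$. Finally, $Q;Q=Q;P_0;Q=Q;P_2=P_4$.

Call $X\subseteq N$ \emph{live} if it has an element with word in $0^*$ and an element with word in $1^*$. Then $XY$ is live iff both $X$ and $Y$ are. Put $\rho(X):=\emptyset$ if $X$ is not live, and $\rho(X):=W\times W$ if $X$ is live and has elements of different lengths. If $X$ is live and all its elements have length $n$, put
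\[
\rho(X):=\begin{cases}
\text{the identity}&\text{if $n=0$ and $|X|=1$},\\
Q&\text{if $X\subseteq G$ or $X\subseteq G'$},\\
P_n&\text{otherwise}.
\end{cases}
\]
The map $\rho$ is monotone. We check that $\rho(XY)=\rho(X);\rho(Y)$. If $X$ or $Y$ is not live, both sides are empty. If both are live and one has elements of different lengths, both sides are $W\times W$. Otherwise let their lengths be $m$ and $n$, and use (\ref{eq:table}).
\begin{itemize}
\item If $m=0$ and $|X|=1$, then $XY$ is $Y$ or $Y$ with all bits flipped. So $\rho(XY)=\rho(Y)$.
\item If $m=0$ and $|X|=2$, then $XY$ is closed under flipping. So $\rho(XY)=P_n=P_0;\rho(Y)$.
\item If $m>0$ and $n=0$, then $XY=X$ and $\rho(X);\rho(Y)=\rho(X)$.
\item If $m,n>0$, then $XY$ contains $(i,w0^n)$ and $(i,w1^n)$ for some $i,w$. So it lies in neither $G$ nor $G'$, and $\rho(XY)=P_{m+n}=\rho(X);\rho(Y)$.
\end{itemize}
Lemma \ref{lem:module} now gives an associative frame on $N\cup W$.

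Let $v(a):=\{(1,\varepsilon)\}$ and $v(r):=G$. Let $v(q)$ and $v(l)$ be the sets of elements of length $1$ and $2$, respectively. Within $N$, the formula $s$ holds exactly at length $0$, $t$ holds exactly at length $1$, $\gamma$ holds everywhere, and $d$ holds exactly on $G$. So on $W$ the updates by $s$, $t$ and $d$ are $P_0$, $P_1$ and $Q$.

Given a tiling, make the tile at $x$ the only one true at $(x,b)$. Make $h$ true there iff the second coordinate of $x$ is even, and $o$ iff $b=0$. Then ($\tau$1)--($\tau$3) hold throughout $W$. So does ($\tau$4): from bit $0$ every $Q$-step preserves $h$, and from bit $1$ every $P_1$-step changes it. Hence $\tau$ holds at $((0,0),0)$.
\end{proof}

\medskip
\noindent\textbf{Theorem \ref{thm:gram}.} \textit{The sets described in \textup{(a)} and \textup{(b)} are undecidable.}
\begin{proof}
Take two context-free grammars over an alphabet $\Omega$, with disjoint non-terminals and start symbols $I_1,I_2$, and without rules for the empty word. Write $L(A)$ for the language generated from $A$. It is undecidable whether $L(I_1)\cap L(I_2)=\emptyset$, also for grammars in Chomsky or Greibach normal form \cite{HU}. We treat terminals and non-terminals as variables. In each case we give a formula that is inconsistent if the languages meet, and satisfiable on a suitable frame otherwise.

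(a) Use Chomsky normal form. Let $\nu$ be the disjunction of the formulas $(A_1\circ A_2)\land\neg A$ for rules $A\to A_1A_2$, and $a\land\neg A$ for rules $A\to a$. Take
\[
\boxdot\Big(\nu\LD\bot\land\bigwedge_{a\in\Omega}a\circ\top\Big)\land I_1\LD p\land I_2\LD\neg p .
\]
Suppose that $\Gamma$ contains this formula. No set reachable from $\Gamma$ has a $\to_\nu$-successor. For a rule $A\to A_1A_2$ we have $\vdash A_1\circ A_2\supset(A\lor\nu)$, so (F2) and (F3) give ${\to_{A_1}};{\to_{A_2}}\subseteq{\to_A}$ on the reachable sets. Likewise ${\to_a}\subseteq{\to_A}$ for a rule $A\to a$. By induction on derivations, a path spelling a word of $L(A)$ is a $\to_A$-step. Every word is spelled by a path from $\Gamma$. For a word in both languages, the end of the path would contain $p$ and $\neg p$.

If the languages are disjoint, apply Lemma \ref{lem:module} with $N=\Omega^+$, with $W$ a copy of $\Omega^*$, and with $\rho(X)=\{(x,xy)\mid x\in W,\ y\in X\}$. Since $U_X=\bigcup_{y\in X}U_{\{y\}}$, these relations come from a pointwise frame. Interpret $a$ as $\{a\}$ and $A$ as $L(A)$ in $N$, and $p$ as $L(I_1)$ in $W$. Then $\nu$ is false throughout $N$, and the formula holds at the empty word of $W$.

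(b) Use Greibach normal form. Let $\hat a$ be the conjunction of $a$ and the formulas $A_1\LD(\cdots(A_m\LD A))$ for all rules $A\to aA_1\dots A_m$. By (F2) and (F3), each such rule gives ${\to_{\hat a}};{\to_{A_1}};\dots;{\to_{A_m}}\subseteq{\to_A}$. As in (a), the formula
\[
\boxdot\bigwedge_{a\in\Omega}\hat a\circ\top\ \land\ I_1\LD p\land I_2\LD\neg p
\]
is inconsistent if the languages meet. Otherwise take the fusion frame on $\Omega^*$ whose triples are $(x,\{y\},xy)$ for $y\ne\varepsilon$. Put $v(a)=\{a\}$, $v(A)=L(A)$ and $v(p)=L(I_1)$. Then $v(\hat a)=\{a\}$, and the formula holds at $\varepsilon$.
\end{proof}

\medskip
\noindent\textit{Proof of Corollary \ref{cor}.} By the Lindenbaum construction, $\Up_0$ is the logic of the monotone algebras satisfying (r), and the schemata (C) and (D) correspond to (c) and (d). So Theorems \ref{thm:comp} and \ref{thm:tower} settle the variety defined by (c), (r), and Theorem \ref{thm:assoc} settles (c), (d), (r). The logic of the variety defined by (c), (l), (r) contains $\Up_0+\mathrm{(C)}+\mathrm{(L)}$, and the variety contains the powerset algebras of pointwise associative frames. So Theorem \ref{thm:gram}(a) applies to it. Reversing the arguments of $\circ$ exchanges (c) with (d) and (l) with (r), which gives the remaining cases. \qed

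\end{document}
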